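# Beating the Oracle in Separation Distance: The Exact Regret of Adaptive Sampling for Asymmetric Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner divides $n$ samples among $K$ unknown discrete distributions so that all their empirical estimates are accurate. Its regret is measured against an oracle that knows the distributions and fixes the best allocation in advance. We ask how the asymmetry of the distance affects this regret. For the separation distance, a two-stage scheme has regret $-S/n+O((K/n)^{3/2})$, where $S$ is explicit and is strictly positive unless every distribution is uniform. The learner therefore beats the oracle, by a margin worth order $\sqrt{Kn}$ samples. Exchanging the two arguments of the distance changes the leading term to $+S/n$. A lower bound for all adaptive schemes shows that both constants are optimal. These results follow from a general formula, which also determines the sign of the optimal regret for asymmetric power $f$-divergences.

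## 1 Introduction

Suppose that $K$ distributions on $l$ symbols must be estimated from a shared budget of $n$ samples, and that performance is measured by the largest expected distance between an empirical distribution and its target. The best fixed allocation depends on the unknown distributions. An adaptive scheme tries to learn this allocation, and its regret is usually read as the cost of having to do so.

Shekhar, Javidi and Ghavamzadeh (2019) posed this problem for the $\ell_2^2$ and $\ell_1$ distances, $f$-divergences and the separation distance. The last of these, which comes from the theory of Markov chain mixing (Aldous and Diaconis, 1987), has an unusual feature. Even for very small errors, it treats underestimation and overestimation of a probability differently. Adaptive sampling biases the empirical distribution, and such a distance can detect the direction of the bias. *Does the bias help or hurt, and by how much?*

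Work on this type of allocation problem began with mean estimation in squared error (Antos et al., 2008; Carpentier et al., 2011). Shekhar et al. (2019) gave regret bounds of $\tilde O(n^{-3/2})$ for $\ell_2^2$ and $\tilde O(n^{-3/4})$ for $\ell_1$. For the separation distance they gave $\tilde O(n^{-3/4})$ when $l=2$, and $\tilde O(n^{-1/2})$, the order of the risk itself, when $l\ge3$. Their lower bound concerns the sample counts rather than the regret. Kartik et al. (2020) refined the $\ell_2^2$ algorithm using Bayesian confidence bounds. Aznag et al. (2025, 2026) proved upper and lower bounds for the criterion $\mathbb E\max_i\sigma_i^2/T_i$, whose regret is nonnegative by construction. We know of no later improvement for the separation distance.

Negative regret has been observed in sequential estimation of a single mean, for certain non-normal laws (Martinsek, 1983) and at one parameter value (Takada, 1992). The gain there is worth a bounded number of observations. The bias caused by adaptive sampling is also well studied (Coad and Woodroofe, 1998; Shin et al., 2019). We show that, for an asymmetric distance, this bias determines the leading term of the optimal regret.

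**Contributions.** In Sec. 3 we introduce a class of locally homogeneous distances and a two-stage scheme, and compute the leading term of its regret with an error bound uniform in $K$. In Sec. 4 we prove that this term is negative for the separation distance at every instance of full support, except the one in which all distributions are uniform. It is positive when the arguments are exchanged. We also find its sign for power $f$-divergences. Sec. 5 gives a matching lower bound, and Sec. 6 treats the average error.

**Technical tools.** The upper bound uses an Edgeworth expansion for convex functions of a multinomial vector. For the sign, we express the regret through the maximum of independent Gaussians, and combine convexity with an ordering theorem of Evans, Rivest and Stark (2014). The lower bound follows the Bayesian approach of Woodroofe (1985, 1989), who expanded risks and sampling distributions after averaging over a smooth prior. We carry it out for nonsmooth losses, uniformly over all schemes and all $K$.

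## 2 Problem Setup

Let $K,l\ge2$. Write $\Delta$ for the probability simplex on $l$ symbols and $\Delta^\circ$ for its interior. For $0<\eta<1/l$, let $\Delta^{(\eta)}=\{p\in\Delta:\min_jp_j\ge\eta\}$. An instance is a tuple $P=(P_1,\dots,P_K)\in(\Delta^\circ)^K$, whose entries we call arms. The budget per arm is $N=n/K$.

**Choice of the Distance Measure.** Our main examples are the separation distance and its reversal,
$$D_s(q,p)=\max_j\Big(1-\frac{q_j}{p_j}\Big),\qquad D_s^{\rm rev}(q,p)=\max_j\Big(1-\frac{p_j}{q_j}\Big),$$
with $p_j/0=\infty$. The first argument $q$ is always the estimate. We also consider the $\ell_1$ and $\ell_2^2$ distances and the $f$-divergences $D_f(q,p)=\sum_jp_jf(q_j/p_j)$.

**Allocation Scheme and Regret.** A scheme $\mathcal A$ chooses each arm using past observations and possibly some randomization. It draws $T_i\ge1$ samples from arm $i$, with $\sum_iT_i=n$, and reports the empirical distributions $\hat P_i$. Its risk and regret are
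$$\mathcal L_n(\mathcal A,P)=\max_i\mathbb E_P\big[D(\hat P_i,P_i)\big],\qquad \mathcal R_n(\mathcal A,P)=\mathcal L_n(\mathcal A,P)-\mathcal L_n^*(P).$$
The oracle risk $\mathcal L_n^*(P)$ is the smallest risk of an allocation chosen with knowledge of $P$ but independently of the samples. We let the oracle randomize, which gives a meaning to the non-integer allocations of Shekhar et al. (2019). Our results also hold for a deterministic oracle.

**Notations.** Let $H=\{x\in\mathbb R^l:\sum_jx_j=0\}$, with Euclidean norm $|\cdot|$. Let $G_p\in H$ be centered Gaussian with covariance $\Sigma_p=\operatorname{diag}(p)-pp^\top$ and density $\phi_p$. Densities on $H$ and $\Delta$ refer to Lebesgue measure in the first $l-1$ coordinates. The gradient with respect to $P_i$ is $\nabla_i$.

Unless stated otherwise, the positive constants $C,\delta,N_0$ and those in $O(\cdot)$ depend only on $D,l,\eta$. In particular, **they do not depend on $K$**. They may change from line to line.

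## 3 General Allocation Problem

We first isolate the properties of the distance that the analysis uses.

**Definition 1.** A Borel function $D:\Delta\times\Delta^\circ\to[0,\infty)$ is *locally homogeneous of order $\alpha\ge1$* if there are locally Lipschitz functions $g_p(x),h_p(x),\tilde h_p(x)$ of $(p,x)\in\Delta^\circ\times H$ such that the following hold for every $\eta$.

**(d1)** The function $g_p$ is convex and positively homogeneous of degree $\alpha$. The functions $h_p,\tilde h_p$ are positively homogeneous of degree $\alpha+1$. With $x=q-p$,
$$D(q,p)=g_p(x)+h_p(x)+O(|x|^{\alpha+2})\qquad(p\in\Delta^{(\eta)},\ q\in\Delta),$$
$$D(q,p)=g_q(x)+\tilde h_q(x)+O(|x|^{\alpha+2})\qquad(p,q\in\Delta^{(\eta)}).$$

**(d2)** $D(q,p)\ge\delta|q-p|^\alpha$ for $p\in\Delta^{(\eta)}$ and $q\in\Delta$.

**(d3)** The function $c(p)=\mathbb E[g_p(G_p)]$ is $C^2$ on $\Delta^\circ$.

Fix such a distance. Conditions (d1) and (d2) imply $c>0$. Define
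$$v(p)=\mathbb E[g_p(G_p)G_p],\qquad \theta(p)=-\langle v(p),\nabla\log c(p)\rangle,$$
$$a(p)=\mathbb E\big[g_p(G_p)Q_p(G_p)+h_p(G_p)\big],\qquad Q_p(x)=\sum_j\Big(\frac{x_j^3}{6p_j^2}-\frac{x_j}{2p_j}\Big).$$
The functions $v,\theta,a$ are locally Lipschitz. The number $c(p)$ measures how hard $p$ is to estimate, and $v(p)$ points toward the costlier estimation errors. Thus $\theta(p)<0$ means that costly errors make the distribution look harder than it is.

To first order, the oracle uses the proportions $\lambda_i$ below. We also name three related quantities:
$$\lambda_i=\frac{c(P_i)^{2/\alpha}}{\sum_kc(P_k)^{2/\alpha}},\qquad \nu_i=K\lambda_i,\qquad \rho_i=\nu_i^{-(\alpha+1)/2},\qquad \Gamma=c(P_i)\nu_i^{-\alpha/2}.$$
These are functions of $P$, and $\Gamma$ does not depend on $i$. The second-order terms are
$$b_i=\langle v(P_i),\nabla_i\rho_i\rangle=\frac{\alpha+1}{\alpha}(1-\lambda_i)\rho_i\,\theta(P_i),$$
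$$\kappa=\sum_i\lambda_ib_i,\qquad A=\sum_i\lambda_i\rho_i\,a(P_i).\tag{1}$$

**Two-Stage Algorithm.** We estimate the allocation from a pilot sample, an idea that goes back to Stein (1945). To equalize the second-order risks of the arms we use the correction
$$\mu_i=\frac{2\nu_i}{\alpha\Gamma}\big(\rho_i\,a(P_i)+b_i-A-\kappa\big),$$
which satisfies $\sum_i\mu_i=0$. Let $\nu_-$ be the ratio of the minimum to the maximum of $c^{2/\alpha}$ on $\Delta^{(\eta/2)}$.

> **Algorithm 1** (the scheme $\mathcal A_2$). Input: $K,n,\eta$.
>
> 1. Draw $m=\lfloor\nu_-N/3\rfloor$ samples from each arm.
> 2. Let $\check P_k$ be the Euclidean projection onto $\Delta^{(\eta/2)}$ of the empirical distribution of arm $k$.
> 3. Round the numbers $N\nu_i(\check P)+\sqrt N\mu_i(\check P)$ up or down to integers $T_i$ with sum $n$.
> 4. Draw $T_i-m$ more samples from arm $i$, and report the empirical distribution of all $T_i$ samples.

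Since $\nu_i(\check P)\ge\nu_-$ and $\mu_i(\check P)$ is bounded, we have $T_i\ge2m$ for $N\ge N_0$. The next two lemmas, proved in Appendices A and B, hold for $N\ge N_0$ and $P\in(\Delta^{(\eta)})^K$.

**Lemma 1.** $N^{\alpha/2}\mathcal L_n^*(P)=\Gamma+AN^{-1/2}+O(1/N)$.

**Lemma 2.** Under $\mathcal A_2$, every arm satisfies
$$N^{\alpha/2}\,\mathbb E[D(\hat P_i,P_i)]=\Gamma+(A+\kappa)N^{-1/2}+O(1/N).$$

Subtracting the two expansions gives the regret.

**Theorem 1.** Let $D$ be locally homogeneous of order $\alpha$. For all $K\ge2$, $n\ge N_0K$ and $P\in(\Delta^{(\eta)})^K$,
$$\mathcal R_n(\mathcal A_2,P)=\kappa(P)\,N^{-(\alpha+1)/2}+O\big(N^{-(\alpha+2)/2}\big).$$

**Remark 1.** The leading term can be attained without knowing $\eta$. Run the scheme with a sequence $\eta_n$ that tends to zero slowly enough. Then $N^{(\alpha+1)/2}\mathcal R_n\to\kappa(P)$ at every $P\in(\Delta^\circ)^K$.

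## 4 Regret for Specific Distances

By (1), the sign of the leading term is governed by $\theta$, which we now compute.

### 4.1 Adaptive Allocation for Separation Distance

Let $Z_1,\dots,Z_l$ be independent standard Gaussians. Let $M=\max_jZ_j/\sqrt{p_j}$, attained at the index $j^*$. Define
$$\pi_j=\mathbb P(j^*=j),\qquad \omega_j=\frac{\mathbb E[M\mathbf 1\{j^*=j\}]}{\mathbb E M},\qquad J(p)=\sum_j\frac{\pi_j\omega_j}{p_j}-1.$$

**Lemma 3.** Both $D_s$ and $D_s^{\rm rev}$ are locally homogeneous of order $1$, with $c(p)=\mathbb EM$. We have $\theta=-J/2$ for $D_s$ and $\theta=J/2$ for $D_s^{\rm rev}$. Moreover,
$$J(p)\ \ge\ \chi(p):=\sum_j\frac{(p_j-1/l)^2}{p_j}.$$

The proof is in Appendix C. Substituting Lemma 3 into Theorem 1 gives our main result.

**Theorem 2.** Let $S(P)=\sum_i(1-\lambda_i)J(P_i)$. Then $S(P)>0$ unless every $P_i$ is uniform. For $n\ge N_0K$ and $P\in(\Delta^{(\eta)})^K$,
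$$\mathcal R_n(\mathcal A_2,P)=\begin{cases}-S(P)/n+O\big((K/n)^{3/2}\big)&\text{for }D_s,\\[2pt] +S(P)/n+O\big((K/n)^{3/2}\big)&\text{for }D_s^{\rm rev}.\end{cases}$$

The gain can be converted into a number of samples.

**Corollary 1.** Fix $\chi_0>0$. There are $\beta,N_1>0$, depending only on $l,\eta,\chi_0$, with the following property. Suppose that $n\ge N_1K$, $P\in(\Delta^{(\eta)})^K$ and $K^{-1}\sum_i\chi(P_i)\ge\chi_0$. Then, for $D_s$,
$$\mathcal L_n(\mathcal A_2,P)<\mathcal L^*_{n+\lfloor\beta\sqrt{Kn}\rfloor}(P).$$

*Proof.* The ratios $\lambda_i/\lambda_k$ are bounded, so $1-\lambda_i\ge\delta$ and $\kappa=-S/K\le-\delta\chi_0$. By Lemma 1, the extra samples reduce the oracle risk by at most $\beta\Gamma/(2N)+O(N^{-3/2})$. Take $\beta=\delta\chi_0/\max\Gamma$. ∎

If the number of arms grows while the budget per arm stays fixed and large, the saving is a fixed fraction of the whole budget.

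**Remark 2.** Suppose the pilot contains too few copies of a rare symbol. The arm then looks harder and receives more samples, which dilute the error. If the pilot contains too many copies, sampling ends earlier and more of the error remains. The distance $D_s$ charges more for the first kind of error, while $D_s^{\rm rev}$ charges more for the second.

**Remark 3.** For a Bernoulli arm with parameter $p$,
$$c=\frac1{\sqrt{2\pi p(1-p)}},\qquad J=\frac{(1-2p)^2}{2p(1-p)}.$$
The Poisson limit $p\to0$ gives an independent check. Let $X$ be Poisson with integer mean $r\ge2$. A fixed sample with $r$ expected successes has risk $\mathbb E(1-X/r)_+=\mathbb P(X=r-1)$. Waiting for the $r$-th success has the same expected cost, but its risk is
$$\mathbb P(X=r-1)-\frac{\mathbb P(X\le r-2)}{r-1}.$$
The gain is asymptotic to $1/(2r)$, which agrees with $J/T$ at $T=r/p$.

### 4.2 Adaptive Allocation for $f$-Divergence

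We next consider divergences that weight the two directions of error differently. The following theorem is proved in Appendix D.

**Theorem 3.** Let $f(1+x)=w_+x_+^\alpha+w_-x_-^\alpha$, where $\alpha\ge1$, $w_\pm\ge0$ and $w_++w_->0$. Then $D_f$ is locally homogeneous of order $\alpha$. If some $P_i$ is not uniform,
$$\operatorname{sign}\kappa(P)=\operatorname{sign}\big[(w_+-w_-)(\alpha-1)(\alpha-2)\big].$$

For $\alpha>2$, the learner beats the oracle when underestimation is costlier, as with $D_s$. For $1<\alpha<2$, it does so when overestimation is costlier.

### 4.3 Adaptive Allocation for $\ell_1$ and $\ell_2^2$

These distances satisfy Definition 1 with $h=\tilde h=0$. Their functions $c$ are $\sqrt{2/\pi}\sum_j\sqrt{p_j(1-p_j)}$ and $1-|p|^2$, respectively. In both cases $g_p$ is even, so $v=0$ and $\kappa=0$.

**Corollary 2.** The regret of $\mathcal A_2$ is $O((K/n)^{3/2})$ for $\ell_1$ and $O((K/n)^2)$ for $\ell_2^2$.

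On $\Delta^{(\eta)}$, this improves the rates $\tilde O(n^{-3/4})$ and $\tilde O(n^{-3/2})$ of Shekhar et al. (2019).

## 5 Lower Bound

A different scheme might try to amplify a helpful bias or suppress a harmful one. The next theorem, proved in Appendix E, rules out both on average over any neighborhood.

**Theorem 4.** Let $D$ be locally homogeneous of order $\alpha$. Let $\xi=\xi_1\otimes\dots\otimes\xi_K$, where each $\xi_k$ is a $C^2$ probability density supported in $\Delta^{(\eta)}$ with $\|\xi_k\|_{C^2}\le B$. For every $n\ge N_0K$ and every scheme $\mathcal A$,
$$\int\mathcal R_n(\mathcal A,P)\,\xi(dP)\ \ge\ N^{-(\alpha+1)/2}\int\kappa\,d\xi-CN^{-(\alpha+2)/2},$$
where $C$ depends only on $D,l,\eta,B$.

This matches Theorem 1 in both the constant and the order of the remainder.

**Corollary 3.** (a) Fix $K$ and a nonempty open set $\mathcal U$ whose closure lies in $(\Delta^\circ)^K$. Then
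$$\lim_{n\to\infty}N^{(\alpha+1)/2}\inf_{\mathcal A}\sup_{P\in\mathcal U}\mathcal R_n(\mathcal A,P)=\sup_{P\in\mathcal U}\kappa(P).$$

(b) For $D_s^{\rm rev}$, the minimax regret over $(\Delta^{(\eta)})^K$ is $\Theta(K/n)$, uniformly over $K\ge2$ and $n\ge N_0K$.

*Proof.* Theorem 1 gives both upper bounds. For the lower bound in (a), concentrate $\xi$ near any point of $\mathcal U$ and use the continuity of $\kappa$. For (b), take all $\xi_k$ equal to one fixed density and use $\kappa\ge\delta K^{-1}\sum_i\chi(P_i)$. ∎

## 6 Minimizing Average Discrepancy

The same phenomenon occurs for the risk $K^{-1}\sum_i\mathbb E[D(\hat P_i,P_i)]$. Take $\lambda_i\propto c(P_i)^{2/(\alpha+2)}$, define $\nu_i,\rho_i,\nu_-$ accordingly, and set $\mu_i=0$. Theorems 1 and 4 then hold with
$$\kappa^{\rm avg}=\frac1K\sum_i\langle v(P_i),\nabla_i\rho_i\rangle=\frac{\alpha+1}{(\alpha+2)K}\sum_i(1-\lambda_i)\rho_i\,\theta(P_i).$$

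Indeed, the derivation of (9) in Appendix B applies without change. In Appendices A and E, give each arm weight $1$ instead of $\nu_i$, and let $\Lambda_i$ be the tangent to $t\mapsto c(P_i)t^{-\alpha/2}$ at $\nu_i$. These tangents again have a common slope, so $\sum_i\Lambda_i(T_i/N)$ does not depend on the allocation. The rest of both arguments is unchanged. The signs found in Sec. 4 therefore carry over.

## 7 Conclusion

We determined the leading term of the optimal regret for the separation distance, in both orders of its arguments. In the usual order, a learner that must estimate the allocation does better than an oracle that knows it. In the reverse order, it loses the same amount. As in the original formulation, these statements concern empirical estimates and an oracle that does not react to the samples.

Two questions remain: **1)** the sign of the optimal regret at the all-uniform instance, where $\kappa=0$, and **2)** the regime in which $l$ grows or $\eta$ shrinks with $N$, since we have not tracked the dependence of the remainders on these parameters.

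## References

- Aldous, D. and Diaconis, P. (1987). Strong uniform times and finite random walks. *Adv. Appl. Math.* 8, 69–97.
- Antos, A., Grover, V. and Szepesvári, C. (2008). Active learning in multi-armed bandits. *ALT*.
- Aznag, A., Cummings, R. and Elmachtoub, A. N. (2025). An active learning framework for multi-group mean estimation. arXiv:2505.14882.
- Aznag, A., Cummings, R. and Elmachtoub, A. N. (2026). A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690.
- Carpentier, A., Lazaric, A., Ghavamzadeh, M., Munos, R. and Auer, P. (2011). Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*.
- Coad, D. S. and Woodroofe, M. (1998). Approximate bias calculations for sequentially designed experiments. *Sequential Analysis* 17.
- Evans, S. N., Rivest, R. L. and Stark, P. B. (2014). Leading the field: Fortune favors the bold in Thurstonian choice models. arXiv:1409.5924.
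- Kartik, D., Sood, N., Mitra, U. and Javidi, T. (2020). Adaptive sampling for estimating distributions: A Bayesian upper confidence bound approach. arXiv:2012.04137.
- Martinsek, A. T. (1983). Second order approximation to the risk of a sequential procedure. *Ann. Statist.* 11.
- Shekhar, S., Javidi, T. and Ghavamzadeh, M. (2019). Adaptive sampling for estimating multiple probability distributions. arXiv:1910.12406.
- Shin, J., Ramdas, A. and Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.
- Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* 16.
- Takada, Y. (1992). A sequential procedure with asymptotically negative regret for estimating a normal mean. *Ann. Statist.* 20, 562–569.
- Woodroofe, M. (1985). Asymptotic local minimaxity in sequential point estimation. *Ann. Statist.* 13, 676–688.
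- Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: Linear models. *Ann. Statist.* 17, 1087–1102.

## Appendix A: Analysis of the Oracle

### A.1 An expansion for fixed sample sizes

The following lemma is of classical Edgeworth type. We prove it because we need the remainder $O(1/T)$ for a nonsmooth function of a lattice vector.

**Lemma 4.** Let $U=\sqrt T(\hat p-p)$, where $\hat p$ is the empirical distribution of $T$ independent samples from $p\in\Delta^{(\eta)}$. Let $F:H\to\mathbb R$ be locally Lipschitz, with $|F(x)|+|\nabla F(x)|\le B(1+|x|)^k$ almost everywhere. With constants that may also depend on $k$:

(i) $\mathbb EF(U)=\mathbb EF(G_p)+O(B/\sqrt T)$.

(ii) If $F$ is convex, then $\mathbb EF(U)=\mathbb E\big[F(G_p)(1+Q_p(G_p)/\sqrt T)\big]+O(B/T)$.

*Proof.* We may assume that $T$ is large. The vector $U$ lies in a translate $\mathbb L$ of the lattice generated by $y_j=(e_j-e_l)/\sqrt T$, $j<l$. The cell volume is $V=T^{-(l-1)/2}$. For $x\in\mathbb L$ with $|x|\le T^{1/8}$, Stirling's formula gives
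$$\mathbb P(U=x)=V\phi_p(x)\Big(1+\frac{Q_p(x)}{\sqrt T}+O\Big(\frac{1+|x|^6}{T}\Big)\Big).$$
The region $|x|>T^{1/8}$ is negligible, by Hoeffding's inequality and the Gaussian tail. Hence
$$\mathbb EF(U)=V\sum_{x\in\mathbb L}F(x)\phi_p(x)\big(1+Q_p(x)/\sqrt T\big)+O(B/T).$$
The gradients of $F\phi_p$ and $F\phi_pQ_p$ are $O(Be^{-\delta|x|^2})$. Their Riemann sums therefore differ from their integrals by $O(B/\sqrt T)$. This proves (i). For (ii), it remains to improve the error for $F\phi_p$ to $O(B/T)$.

Write $S_yF(x)=F(x+y)+F(x-y)-2F(x)$. Let $Y$ be uniform on the cell $\{\sum_jt_jy_j:|t_j|\le1/2\}$. Then
$$\int F\phi_p-V\sum_{\mathbb L}F\phi_p=\frac V2\sum_{\mathbb L}\mathbb E\,S_Y(F\phi_p)=\frac V2\sum_{\mathbb L}\phi_p\,\mathbb E\,S_YF+O(B/T).$$
The function $y\mapsto S_yF(x)$ is nonnegative and convex. Also, $Y$ lies in the convex hull of the set $\mathcal Y$ of the $2^{l-1}$ lattice vectors $\sum_j\pm y_j$. Thus $0\le S_YF\le\sum_{y\in\mathcal Y}S_yF$. For each $y\in\mathcal Y$, shifting the summation index gives
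$$V\sum_{\mathbb L}\phi_p\,S_yF=V\sum_{\mathbb L}F\,S_y\phi_p=O(B/T).\qquad∎$$

Apply part (ii) to $g_p$ and part (i) to $h_p$. By (d1),
$$\gamma_p(T):=\mathbb E D(\hat p,p)=c(p)T^{-\alpha/2}+a(p)T^{-(\alpha+1)/2}+O(T^{-(\alpha+2)/2}).\tag{2}$$
We also have $\gamma_p(T)\ge\delta T^{-\alpha/2}$ for all $T\ge1$. This follows from (2) for large $T$ and from (d2) for bounded $T$.

### A.2 Proof of Lemma 1

Let
$$\Lambda_i(t)=\Gamma\Big(\nu_i-\frac\alpha2(t-\nu_i)\Big)$$
be the tangent to $t\mapsto\nu_ic(P_i)t^{-\alpha/2}$ at $t=\nu_i$. For any allocation, $t_i=T_i/N$ satisfies $\sum_it_i=K=\sum_i\nu_i$. Therefore
$$\frac1K\sum_i\Lambda_i(t_i)=\Gamma.\tag{3}$$

For each $\epsilon>0$ there is $\delta_\epsilon>0$ such that
$$\nu_ic(P_i)t^{-\alpha/2}\ge\Lambda_i(t)+\delta_\epsilon\big(t^{-(\alpha+1)/2}-\rho_i\big)^2\qquad(t\ge\epsilon).\tag{4}$$
To see this, divide the gap above the tangent by the square on the right. The ratio is positive, extends continuously and positively to $t=\nu_i$, and tends to infinity with $t$. The bound is uniform because $\nu_i$ and $c(P_i)$ lie in fixed compact subsets of $(0,\infty)$.

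We claim that for every $T\ge1$, with $t=T/N$,
$$N^{\alpha/2}\nu_i\gamma_{P_i}(T)\ge\Lambda_i(t)+N^{-1/2}\nu_i\rho_i\,a(P_i)-C/N.\tag{5}$$
The first two terms on the right are bounded above by a constant, and the left side is at least $\delta t^{-\alpha/2}$. So (5) holds for $t<\epsilon$ if $\epsilon$ is small. For $t\ge\epsilon$, it follows from (2) and (4) by completing the square.

Now take expectations over the oracle's randomization and average (5) over $i$. The maximum risk is at least the $\lambda$-weighted average risk. By (3),
$$N^{\alpha/2}\mathcal L_n^*\ge\Gamma+AN^{-1/2}-C/N.$$

For the reverse inequality, round the numbers
$$N\nu_i+\sqrt N\,\frac{2\nu_i}{\alpha\Gamma}\big(\rho_i\,a(P_i)-A\big),$$
which sum to $n$, and apply (2) to each arm. ∎

## Appendix B: Proof of Lemma 2

Fix $i$ and write $p=P_i$, $r=m/N$ and $t=T_i/N$. Let $\tilde P_k$ be the pilot estimate before projection, and set
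$$U_k=\sqrt m(\tilde P_k-P_k),\qquad W^2=1+|U_i|^2+\frac1K\sum_k|U_k|^2.$$
The $U_k$ are independent and centered. By Jensen's inequality, every fixed moment of $W$ is bounded uniformly in $K$ and $N$.

**Step 1: the sample size.** Projection changes $\tilde P_k$ only if $|\tilde P_k-P_k|>\eta/2$, and it moves $\tilde P_k$ by at most $|\tilde P_k-P_k|$. It is also a contraction that fixes $P_k$. Hence
$$|\check P_k-P_k|\le|U_k|/\sqrt m,\qquad \check P_k-P_k=U_k/\sqrt m+O(|U_k|^2/m).$$

The quantity $\nu_i$ is a $C^2$ function of $P_i$ and the average $K^{-1}\sum_kc(P_k)^{2/\alpha}$. The quantities $\Gamma$ and $\rho_ia(P_i)+b_i$ are Lipschitz in the same two arguments, uniformly in $K$. Finally, $A+\kappa$ is the average over $k$ of $\nu_k(\rho_ka(P_k)+b_k)$. It follows that $\mu_i(\check P)=\mu_i(P)+O(W/\sqrt N)$.

Put $t_0=\lceil N\nu_i(P)\rceil/N$. Then $|t-t_0|\le CW/\sqrt N$, and Taylor's theorem gives
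$$t-t_0=\frac1{\sqrt m}\sum_k\langle\nabla_k\nu_i,U_k\rangle+\frac{\mu_i}{\sqrt N}+O(W^2/N),\tag{6}$$
with all coefficients evaluated at $P$.

**Step 2: conditioning on the pilot.** Let $U'$ be the normalized error of the remaining $T_i-m$ samples. Then
$$\hat P_i-p=\frac{\sqrt r\,U_i+\sqrt{t-r}\,U'}{t\sqrt N}.$$
For deterministic $t$ and $u\in H$, write $Y=\sqrt r\,u+\sqrt{t-r}\,G_p$ and define
$$F_0(t,u)=t^{-\alpha}\mathbb Eg_p(Y),\qquad F_1(t,u)=\frac{\mathbb E[g_p(Y)Q_p(G_p)]}{t^\alpha\sqrt{t-r}}+\frac{\mathbb Eh_p(Y)}{t^{\alpha+1}}.$$
By (d1) and Lemma 4 applied to $U'$,
$$N^{\alpha/2}\mathbb E[D(\hat P_i,p)\mid\text{pilot}]=F_0(t,U_i)+\frac{F_1(t,U_i)}{\sqrt N}+O(W^{\alpha+2}/N).\tag{7}$$

The numbers $r$, $t-r$ and $t_0-r$ lie in a fixed compact subset of $(0,\infty)$. Differentiating the Gaussian density of $Y$ shows that $F_0$ and $F_1$ are smooth on this range. Each of their derivatives is $O((1+|u|)^{\alpha+1})$.

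Equation (7) also holds for the deterministic sample size $Nt_0$. Subtract the two versions, expand in $t$, and take expectations. With $\Psi(u)=\partial_tF_0(t_0,u)$, we obtain
$$N^{\alpha/2}\big(\mathbb ED(\hat P_i,p)-\gamma_p(Nt_0)\big)=\mathbb E[(t-t_0)\Psi(U_i)]+O(1/N).\tag{8}$$

**Step 3: two Gaussian identities.** Let $G'$ be an independent copy of $G_p$, and let $t$ be deterministic. The vector $Y=\sqrt r\,G'+\sqrt{t-r}\,G_p$ has the law of $\sqrt t\,G_p$, and $\mathbb E[G'\mid Y]=\sqrt r\,Y/t$. By homogeneity,
$$\mathbb EF_0(t,G')=c(p)t^{-\alpha/2},\qquad \mathbb E[G'F_0(t,G')]=\sqrt r\,t^{-(\alpha+1)/2}v(p).$$
Differentiate at $t_0=\nu_i+O(1/N)$, and use Lemma 4(i) to replace $G'$ by $U_i$:
$$\mathbb E\Psi(U_i)=-\frac\alpha2c(p)\nu_i^{-\alpha/2-1}+O(N^{-1/2}),$$
$$\mathbb E[U_i\Psi(U_i)]=-\frac{\alpha+1}2\sqrt r\,\nu_i^{-(\alpha+3)/2}v(p)+O(N^{-1/2}).$$

Insert (6) into (8). The terms with $k\ne i$ vanish by independence. Using $\sqrt{r/m}=N^{-1/2}$ and (2), we find
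$$N^{\alpha/2}\mathbb ED(\hat P_i,p)=c(p)\nu_i^{-\alpha/2}+\frac{\rho_ia(p)+\langle v(p),\nabla_i\rho_i\rangle-\frac\alpha2c(p)\nu_i^{-\alpha/2-1}\mu_i}{\sqrt N}+O(1/N).\tag{9}$$
The first term is $\Gamma$. By the definition of $\mu_i$, the numerator is $A+\kappa$. ∎

## Appendix C: Proof of Lemma 3

**Local homogeneity.** Put $g_p(x)=\max_j(-x_j/p_j)$ and $x=q-p$. Directly from the definitions,
$$D_s(q,p)=g_p(x)=\frac{g_q(x)}{1+g_q(x)},\qquad D_s^{\rm rev}(q,p)=\frac{g_p(-x)}{1+g_p(-x)}=g_q(-x).$$
The expressions involving $g_q$ require $q\in\Delta^\circ$. Thus (d1) holds for $D_s$ with $h=0$ and $\tilde h=-g^2$. It holds for $D_s^{\rm rev}$ with leading term $g_p(-x)$, with $h_p(x)=-g_p(-x)^2$ and $\tilde h=0$.

Every $x\in H$ has a coordinate that is at least $|x|/(2l)$ and another that is at most $-|x|/(2l)$. This gives (d2) for both distances. Reflecting $x$ preserves $c$ and changes the sign of $v$, so from now on it suffices to treat $D_s$.

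**Computing $\theta$.** A covariance calculation shows that we may take
$$(G_p)_j=-\sqrt{p_j}\,Z_j+p_j\sum_k\sqrt{p_k}\,Z_k.$$
Then $g_p(G_p)=M-\sum_k\sqrt{p_k}Z_k$, and the maximizing index is $j^*$. Consequently,
$$c(p)=\mathbb EM=\Phi(\sigma),\qquad\text{where }\Phi(\sigma)=\mathbb E\max_j\sigma_jZ_j,\quad\sigma_j=p_j^{-1/2}.$$
The function $\Phi$ is smooth on $(0,\infty)^l$, as one sees by differentiating the Gaussian density. This proves (d3). Moreover, $\partial_j\Phi=\mathbb E[Z_j\mathbf 1\{j^*=j\}]$, so
$$\omega_j=\frac{\sigma_j\partial_j\Phi}{\Phi},\qquad \frac{\partial\log c}{\partial p_j}=-\frac{\omega_j}{2p_j}.$$
Here the same formula extends $c$ off the simplex. The choice of extension does not affect derivatives along $H$.

Gaussian integration by parts gives $v=\Sigma_p\mathbb E\nabla g_p(G_p)$. Since $\mathbb E\,\partial_jg_p(G_p)=-\pi_j/p_j$, we get $v=p-\pi$. Using $\sum_j\omega_j=1$,
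$$\theta(p)=\frac12\sum_j\frac{(p_j-\pi_j)\omega_j}{p_j}=-\frac{J(p)}2.$$

**The inequality.** Order the symbols so that $\sigma_1\ge\dots\ge\sigma_l$. We show that $\pi$ and $\omega$ are nonnegative and nonincreasing.

For $\pi$ we use Evans, Rivest and Stark (2014, Remark 4.2). It states that if $l\ge3$, the variables $V_j$ are i.i.d. and symmetric, and $\sigma_1\ge\dots\ge\sigma_l>0$, then
$$\mathbb P\Big(\sigma_jV_j<\min_{k\ne j}\sigma_kV_k\Big)$$
is nonincreasing in $j$. Take $V_j=-Z_j$. When $l=2$, we simply have $\pi_1=\pi_2=1/2$.

For $\omega$, observe that $\Phi$ is convex on $\mathbb R^l$, symmetric under permutations, and even in each coordinate. Evenness and convexity give $\partial_j\Phi\ge0$. Monotonicity of the gradient, applied to $\sigma$ and to $\sigma$ with two coordinates exchanged, gives
$$(\sigma_j-\sigma_k)(\partial_j\Phi-\partial_k\Phi)\ge0.$$
If $\sigma_j=\sigma_k$, the two derivatives are equal by symmetry. Thus $\partial_j\Phi$ is nonincreasing in $j$, and so is $\omega_j=\sigma_j\partial_j\Phi/\Phi$.

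The three nonnegative sequences $\pi_j$, $\omega_j$ and $1/p_j$ are therefore ordered in the same way. Two applications of Chebyshev's sum inequality give
$$\sum_j\frac{\pi_j\omega_j}{p_j}\ \ge\ \frac1{l^2}\Big(\sum_j\pi_j\Big)\Big(\sum_j\omega_j\Big)\sum_j\frac1{p_j}=\frac1{l^2}\sum_j\frac1{p_j}=1+\chi(p).\qquad∎$$

## Appendix D: Proof of Theorem 3

Let $f_0(x)=w_+x_+^\alpha+w_-x_-^\alpha$. Then $D_f(q,p)=g_p(q-p)$, where $g_p(x)=\sum_jp_j^{1-\alpha}f_0(x_j)$. Expanding $(q_j-x_j)^{1-\alpha}$ gives (d1) with
$$h=0,\qquad \tilde h_q(x)=(\alpha-1)\sum_jq_j^{-\alpha}x_jf_0(x_j).$$
Condition (d2) follows as in Appendix C.

Write $m_s=\mathbb E[Z_1^s\mathbf 1\{Z_1>0\}]$ and $\psi(z)=z(1/z-1)^{\alpha/2}$. Since $(G_p)_j$ has variance $p_j(1-p_j)$,
$$c(p)=(w_++w_-)m_\alpha\sum_j\psi(p_j),$$
$$\mathbb E\,\partial_jg_p(G_p)=\alpha(w_+-w_-)m_{\alpha-1}(1/p_j-1)^{(\alpha-1)/2}.$$
The first formula proves (d3). The second, together with $v=\Sigma_p\mathbb E\nabla g_p(G_p)$, shows that $\theta(p)$ is a positive multiple of
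$$-(w_+-w_-)\operatorname{Cov}_{j\sim p}\Big((1/p_j-1)^{(\alpha-1)/2},\ \psi'(p_j)\Big).$$

The first function in the covariance is constant if $\alpha=1$, and strictly decreasing in $p_j$ if $\alpha>1$. For the second,
$$\psi''(z)=\frac{\alpha(\alpha-2)}4z^{-3}(1/z-1)^{\alpha/2-2}$$
has the sign of $\alpha-2$. So the covariance has the sign of $-(\alpha-1)(\alpha-2)$ when $p$ is not uniform, and it vanishes when $p$ is uniform. The theorem follows from (1). ∎

## Appendix E: Deferred Proofs from Section 5

Constants in this appendix may also depend on $B$.

### E.1 Posterior expansions

For $T\ge1$ and $q\in\Delta$, let $\mathbb E_{T,q}$ denote expectation over $p\in\Delta$ with density proportional to $\exp(-T\,\mathrm{KL}(q\|p))$. This is the posterior for a uniform prior after $T$ observations with empirical distribution $q$. Define
$$\tilde Q_q(x)=-\sum_j\frac{x_j^3}{3q_j^2},\qquad e(q)=\mathbb E\big[g_q(G_q)\tilde Q_q(G_q)+\tilde h_q(G_q)\big].$$
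For a function $\zeta$ on $\Delta$, put $\zeta^\sharp=\zeta e-\langle v,\nabla\zeta\rangle$.

We will use the elementary bound $|\nabla\zeta|^2\le2\|\nabla^2\zeta\|_\infty\,\zeta$, valid for nonnegative $C^2$ functions of compact support. It shows that $\sqrt\zeta$ is Lipschitz and that $|\zeta^\sharp|\le C\sqrt\zeta$.

**Lemma 5.** Let $\zeta\ge0$ be $C^2$ and supported in $\Delta^{(\eta)}$, with $\|\zeta\|_{C^2}\le C$.

(i) Uniformly in $T\ge1$ and $q\in\Delta$,
$$\mathbb E_{T,q}[\zeta(p)D(q,p)]=\mathbb E_{T,q}\big[\zeta c\,T^{-\alpha/2}+\zeta^\sharp\,T^{-(\alpha+1)/2}\big]+O(T^{-(\alpha+2)/2}).$$

(ii) $\int\zeta^\sharp=\int\zeta a$.

(iii) For each $L>0$ there are $\epsilon,C_L>0$ such that, for all $q\in\Delta$ and $T\le\epsilon N$,
$$N^{\alpha/2}\mathbb E_{T,q}[\zeta(p)D(q,p)]\ge L\,\mathbb E_{T,q}\zeta-C_L/N.$$

*Proof of (i).* We may assume that $T$ is large.

First suppose $q\notin\Delta^{(\eta/2)}$. By Pinsker's inequality, the unnormalized density is at most $e^{-\delta T}$ on the support of $\zeta$. It is at least $e^{-1}$ on the set $(Tq+\Delta)/(T+1)$, whose volume is of order $T^{-(l-1)}$. All the expectations in (i) are therefore exponentially small.

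Now suppose $q\in\Delta^{(\eta/2)}$, and let $X=\sqrt T(q-p)$. For $|x|\le T^{1/8}$,
$$T\,\mathrm{KL}\big(q\,\|\,q-x/\sqrt T\big)=\sum_j\frac{x_j^2}{2q_j}-\frac{\tilde Q_q(x)}{\sqrt T}+O(|x|^4/T).$$
The left side is at least $|x|^2/2$ wherever it is defined, so larger $x$ are negligible. Since $\tilde Q_q$ is odd, it does not affect the normalizing constant to order $T^{-1/2}$. The density of $X$ on $|x|\le T^{1/8}$ is thus
$$\phi_q(x)\Big(1+\frac{\tilde Q_q(x)}{\sqrt T}+O\Big(\frac{1+|x|^6}T\Big)\Big).$$
Multiply this by the second expansion in (d1) and by
$$\zeta(p)=\zeta(q)-T^{-1/2}\langle\nabla\zeta(q),X\rangle+O(|X|^2/T).$$
Integrating gives
$$T^{\alpha/2}\mathbb E_{T,q}[\zeta(p)D(q,p)]=\zeta(q)c(q)+T^{-1/2}\zeta^\sharp(q)+O(1/T).$$

The same density gives $\mathbb E_{T,q}(p-q)=O(1/T)$ and $\mathbb E_{T,q}|p-q|^2=O(1/T)$. Since $\zeta c$ is $C^2$ and $\zeta^\sharp$ is Lipschitz,
$$\mathbb E_{T,q}[\zeta c]=\zeta(q)c(q)+O(1/T),\qquad \mathbb E_{T,q}\zeta^\sharp=\zeta^\sharp(q)+O(T^{-1/2}).$$
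This proves (i).

*Proof of (ii).* Draw $p$ uniformly, and let $q$ be the empirical distribution of a fixed number $T$ of samples from $p$. Averaging (i) gives
$$\int\zeta(p)\gamma_p(T)\,dp=T^{-\alpha/2}\int\zeta c+T^{-(\alpha+1)/2}\int\zeta^\sharp+O(T^{-(\alpha+2)/2}).$$
Compare with (2) and let $T\to\infty$.

*Proof of (iii).* By (d2), we can choose $R$ such that $N^{\alpha/2}D(q,p)\ge2L$ whenever $p\in\Delta^{(\eta)}$ and $|p-q|>R/\sqrt N$. Let $\mathcal B$ and $\mathcal B'$ be the balls in $q+H$ centered at $q$, with radii $R/\sqrt N$ and $8R/\sqrt N$. It suffices to show that
$$\mathbb E_{T,q}[\zeta\mathbf 1_{\mathcal B}]\le\tfrac12\mathbb E_{T,q}\zeta+C_L/N.\tag{10}$$

This is trivial if $N$ is bounded or if $\mathcal B$ misses the support of $\zeta$. Otherwise $\mathcal B'\subset\Delta^{(\eta/2)}$. On $\mathcal B'$ we then have $T\,\mathrm{KL}(q\|p)\le C\epsilon R^2\le\log2$, provided $\epsilon$ is small. The density varies by a factor of at most two on $\mathcal B'$, so
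$$\mathbb P_{T,q}(\mathcal B)\le2\cdot8^{-(l-1)}\,\mathbb P_{T,q}(\mathcal B')\le\tfrac14\mathbb P_{T,q}(\mathcal B').$$
Since $\sqrt\zeta$ is Lipschitz, $\sup_{\mathcal B}\zeta\le2\inf_{\mathcal B'}\zeta+C_L/N$. These two bounds give (10). ∎

### E.2 Proof of Theorem 4

Fix $i$, and fix all the other arms in $\Delta^{(\eta)}$. Regard $\nu_i,\rho_i,b_i,\Lambda_i$ as functions of $p=P_i$, and put $\zeta=\xi_i\nu_i$. Both $\zeta$ and $\rho_i\zeta$ satisfy the assumptions of Lemma 5, uniformly in $K$ and in the other arms.

Draw $p$ uniformly from $\Delta$ and run $\mathcal A$. Write $T=T_i$, $q=\hat P_i$ and $t=T/N$. The probability of any complete history depends on $p$ only through the factor $\prod_jp_j^{Tq_j}$. Conditional expectation given the history is therefore $\mathbb E_{T,q}$, whatever the scheme.

We claim that for every history,
$$N^{\alpha/2}\mathbb E_{T,q}[\zeta(p)D(q,p)]\ \ge\ \mathbb E_{T,q}\big[\xi_i\Lambda_i(t)+N^{-1/2}\rho_i\zeta^\sharp\big]-C/N.\tag{11}$$

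The function $\Lambda_i(t)$ is bounded above for $t\ge0$. Also, $N^{-1/2}|\zeta^\sharp|\le C(\zeta+1/N)$. The integrand on the right of (11) is therefore at most $L\zeta+C/N$ for some constant $L$. Take $\epsilon$ from Lemma 5(iii) for this $L$.

**Case 1: $t\le\epsilon$.** Lemma 5(iii) gives (11) directly.

**Case 2: $t>\epsilon$.** Put $d=t^{-(\alpha+1)/2}-\rho_i$. By Lemma 5(i) and (4), the left side of (11) is at least
$$\mathbb E_{T,q}\big[\xi_i\Lambda_i(t)+N^{-1/2}\rho_i\zeta^\sharp+\delta_\epsilon\xi_id^2+N^{-1/2}\zeta^\sharp d\big]-C/N.$$
Since $|\zeta^\sharp|\le C\sqrt{\xi_i}$, completing the square shows that the last two terms in the brackets sum to at least $-C/N$. This proves (11).

Next, the product rule gives $(\rho_i\zeta)^\sharp=\rho_i\zeta^\sharp-\zeta b_i$. Applying Lemma 5(ii) to $\rho_i\zeta$ yields
$$\int\rho_i\zeta^\sharp=\int\zeta\,(\rho_ia+b_i).$$
Average (11) over histories and multiply by the volume of $\Delta$. We obtain
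$$N^{\alpha/2}\!\int\xi_i\nu_i\,\mathbb E_PD(\hat P_i,P_i)\,dP_i\ \ge\int\xi_i\Big(\mathbb E_P\Lambda_i(T_i/N)+\frac{\nu_i(\rho_ia(P_i)+b_i)}{\sqrt N}\Big)dP_i-\frac CN.$$

Finally, integrate the other arms against their priors and average over $i$. The left side becomes at most $N^{\alpha/2}\int\mathcal L_n(\mathcal A,P)\,\xi(dP)$. By (3) and (1), the right side becomes
$$\int\Big(\Gamma+\frac{A+\kappa}{\sqrt N}\Big)d\xi-\frac CN.$$
Subtracting the expansion in Lemma 1 completes the proof. ∎
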